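# Earliest onset of bursting in point processes with excitation and inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear self-exciting point process bursts, in the sense that its optimal histogram is no longer flat, once each event adds more than $1-1/\sqrt2$ events on average. We determine how much earlier this can happen if events may also inhibit. For Hawkes processes with a nondecreasing 1-Lipschitz rate function and a kernel with $\int|h|<1$, the Fano factor at every bin size is at most $[(1-\int h)(1-\int|h|)]^{-1}$, and this constant is optimal. For kernels with $\int h>0$ and a given ratio $L=\int|h|/\int h$, the infimum of the critical excitability is therefore $1/(1+L+\sqrt{1+L^2})$. For every $L>1$ it is approached by first-order transitions. In the limit of long bins, a purely inhibitory process has Fano factor at most one if $\int|h|<1$, while at any mass above one the factor can be arbitrarily large. We also give sharp bounds for networks in which the total influence of an event is limited.

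PACS numbers: 05.40.-a, 02.50.Ey

The Hawkes process describes events that change the probability of later events [1]. Onaga and Shinomoto asked when such a process looks nonstationary to an observer who optimizes the bin size of a histogram. They found the critical excitability $1-1/\sqrt2$, whatever the time course of the excitation [2]. The analysis has since been carried over to inhomogeneous networks and to fluctuating environments [3–5]. It tests the flat histogram against very long bins. The authors noted that a finite bin might win earlier, but expected this in practice only for strongly oscillating kernels [2].

To settle that possibility one must allow inhibition. The rate then has to be a nonlinear function of its input [6], and the covariance formula of the linear theory is lost. For the rectified process, the long-run variance has been expressed through regeneration cycles and evaluated for special kernels [7,8]. The closest general tools are the martingale representation and Poincaré inequalities of Flint, Privault and Torrisi [9], and the response formula for the long-run variance of Wang and Zhu [10]. We know of no earlier variance bound that is sharp for prescribed amounts of excitation and inhibition.

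Here we obtain such a bound at all time scales, together with processes that approach it. This gives the exact limit to which the bursting transition can be advanced. We then show that the behavior of long bins changes abruptly when the absolute mass of the kernel passes one, and we extend the bound to networks.

We consider a stationary series of events $\nu=\sum_k\delta_{t_k}$ with rate

$$\lambda(t)=\Phi\Big(\sum_{t_k<t}h(t-t_k)\Big).\tag{1}$$

Throughout, $\Phi\ge0$ is nondecreasing and 1-Lipschitz, with $\Phi(0)>0$. The kernel $h$ is integrable and vanishes for $t\le0$. With $x_\pm=\max(\pm x,0)$, its excitatory and inhibitory masses are $a=\int h_+$ and $b=\int h_-$. Unless stated otherwise we assume $a+b<1$, in which case there is a unique stationary process with finite mean rate $\langle\lambda\rangle$ [6]. The model of Ref. [2] has $b=0$ and $\Phi(x)=(\rho+x)_+$.

For a nonzero, bounded, integrable window $w$, define

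$$F[w]=\frac{\operatorname{Var}\int w\,d\nu}{\langle\lambda\rangle\|w\|^2},$$

where $\|\cdot\|$ is the norm of $L^2(dt)$. The Fano factor $F(\Delta)$ corresponds to $w=1_{(0,\Delta]}$, and $F(\infty)=\limsup_{\Delta\to\infty}F(\Delta)$. Relative to the flat histogram, the cost of bin size $\Delta$ used in Ref. [2] is

$$S(\Delta)-S(\infty)=\frac{\langle\lambda\rangle}{\Delta}\,[2-F(\Delta)].\tag{2}$$

This is also the long-record limit of the empirical cost of Ref. [11]. Accordingly, we say that the process *bursts* if $F(\Delta)>2$ for some $\Delta$.

Firstly, we bound the variance by the response to one added event, in the spirit of Refs. [9,10]. Let $w$ have bounded support, ending before time $T$. For a locally integrable input $y$, consider the process on $(t,T]$ with rate $\Phi(y_s(s))$, where

$$y_s=y+\sum_{t<t_k<s}h_{t_k},\qquad h_u=h(\cdot-u).$$

Its mean count is at most $\int_t^T(\Phi(0)+|y|)/(1-a-b)$, as one sees by stopping at the $n$th event and letting $n\to\infty$. Let $V(t,y)$ be the mean of $\int_{(t,T]}w\,d\nu$, with $V=0$ for $t\ge T$. The response is

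$$m(t,y)=w(t)+V(t,y+h_t)-V(t,y).$$

Construct the processes with inputs $y$ and $y+h_t$ by thinning the same planar Poisson process. The mean number $n$ of events that they do not share is finite and satisfies $n\le(a+b)(1+n)$. Hence $|m|\le\sup|w|/(1-a-b)$.

Conditioning on the first event gives

$$V(t,y)=\int_t^T\Phi(y(s))\,e^{-\int_t^s\Phi(y)}\,[w(s)+V(s,y+h_s)]\,ds.$$

Thus $V$ is absolutely continuous in $t$, and $\partial_tV=-\Phi(y(t))\,m(t,y)$. Adding up its changes at and between events, we find

$$\int_{(t,T]}w\,d\nu=V(t,y)+\int_{(t,T]}m(s,y_s)\,[\nu(ds)-\Phi(y_s(s))\,ds].\tag{3}$$

This identity holds for every finite sequence of events. We may therefore average it over the process with another input $y+z$, whose rate is $\Phi(y_s(s)+z(s))$:

$$V(t,y+z)-V(t,y)=\int_t^Tz(s)\,\langle\vartheta_s\,m(s,y_s)\rangle\,ds.\tag{4}$$

Here $\vartheta_s\in[0,1]$ is a difference quotient of $\Phi$.

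We follow upper and lower bounds on $m$ together, a device familiar from monotone systems with negative feedback [12]. Put

$$Ag(t)=\int h_+(s)g(t+s)\,ds,\qquad Bg(t)=\int h_-(s)g(t+s)\,ds.$$

These operators have norms at most $a$ and $b$ on $L^1$, $L^2$ and $L^\infty$. Suppose that $-q(t)\le m(t,y)\le p(t)$ for all $t,y$, where $p,q\ge0$. By Eq. (4) with $z=h_t$, the same is true after applying the map

$$(p,q)\mapsto\big((w+Ap+Bq)_+,\ (Aq+Bp-w)_+\big).\tag{5}$$

This map contracts the supremum norm by the factor $a+b$. From now on $(p,q)$ denotes its fixed point, and $r=\max(p,q)$. Iteration from the constant bound shows that $|m(t,y)|\le r(t)$. The fixed point satisfies $r\le|w|+(A+B)r$, so that

$$r\le\sum_{n\ge0}(A+B)^n|w|.\tag{6}$$

In particular $r$ is bounded and integrable.

In the stationary process, let $Z=\int w\,d\nu$, take $t$ before the support of $w$, and let $Y_t=\sum_{t_k\le t}h_{t_k}$ be the input from the past. Equation (3) and the martingale isometry give

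$$\langle[Z-V(t,Y_t)]^2\rangle\le\langle\lambda\rangle\|r\|^2 .$$

Equation (4) gives

$$\langle|V(t,Y_t)-V(t,0)|\rangle\le\langle\lambda\rangle\int_t^Tr(s)\int_{s-t}^\infty|h(u)|\,du\,ds,$$

which tends to zero as $t\to-\infty$. Since $V(t,0)$ is deterministic and $V(t,Y_t)$ has mean $\langle Z\rangle$, it follows that $V(t,Y_t)\to\langle Z\rangle$ in probability. By Fatou's lemma,

$$\operatorname{Var}Z\le\langle\lambda\rangle\|r\|^2\le\langle\lambda\rangle(\|p\|^2+\|q\|^2).\tag{7}$$

Secondly, we estimate these norms. Write

$$F_-=(1-a+b)^{-2},\qquad F_+=(1-a-b)^{-2}.$$

The linear theory would predict $F_-$ for long bins. Equations (6) and (7) give the Poincaré-type bound $F[w]\le F_+$, which treats inhibition as if it were excitation. The improvement comes from the shape of the window.

If $w\ge0$, then $p=w+Ap+Bq$, and hence

$$(1-a)\|p\|\le\|w+Bq\|,\qquad(1-a)\|q\|\le b\|p\|.\tag{8}$$

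With $D=(1-a)^2-b^2$, this implies $\|p\|\le(1-a)\|w\|/D$ and $\|q\|\le b\|w\|/D$. Therefore

$$F[w]\le\frac{(1-a)^2+b^2}{D^2}=\frac{F_-+F_+}{2}.$$

Now let $w\ge0$ be *unimodal*, that is, nondecreasing before some time $t_0$ and nonincreasing after it. Because $b<1-a$, the map (5) preserves the conditions

$$p(t)\le\frac{w(t)}{1-a},\qquad q(t)=0\qquad(t>t_0).\tag{9}$$

Iteration from zero shows that they hold at the fixed point. Thus $q$ lives where $w$ is nondecreasing, and with $c=\int wq$ we have

$$\int w\,Bq=\int h_-(s)\int w(u-s)\,q(u)\,du\,ds\le bc .$$

Squaring the first inequality in (8) gives

$$(1-a)^2\|p\|^2\le\|w\|^2+2bc+b^2\|q\|^2.\tag{10}$$

Wherever $q>0$ we have $q+w=Aq+Bp$. Hence $q^2+2wq\le(Aq+Bp)^2$ everywhere, and

$$\|q\|^2+2c\le(a\|q\|+b\|p\|)^2\le a\|q\|^2+\frac{b^2}{1-a}\|p\|^2 .$$

Equivalently,

$$(1-a)^2\|q\|^2+2(1-a)c\le b^2\|p\|^2.\tag{11}$$

The sum of (10) and (11) is

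$$D\,(\|p\|^2+\|q\|^2)\le\|w\|^2-2(1-a-b)c\le\|w\|^2 .$$

Thus $F[w]\le1/D=\sqrt{F_-F_+}$. All three bounds extend to windows of unbounded support by truncation and Fatou's lemma.

To see that the constants cannot be lowered, take $\Phi(x)=(\rho+x)_+$ and a bounded kernel of bounded support, and let $\rho\to\infty$. Write $X=h*\nu$ and $\lambda=\rho+X+\chi$, where $\chi=(\rho+X)_-$. Since $\langle\lambda\rangle\le\rho/(1-a)$,

$$\mu\equiv\rho+\langle X\rangle\ge\rho\,\frac{1-a-b}{1-a}.$$

The bound $F[w]\le F_+$ gives $\operatorname{Var}X=O(\rho)$. As $\chi\le(X-\langle X\rangle)^2/4\mu$, we have $\langle\chi\rangle=O(1)$, and $\lambda/\langle\lambda\rangle\to1$ in mean. Let $M(dt)=\nu(dt)-\lambda\,dt$ and $u=\sum_{n\ge0}(A-B)^nw$. Then

$$\int w\,d\nu=\int u\,dM+\rho\int u\,dt+\int u\chi\,dt .$$

We use the martingale central limit theorem [13] in the following form. If $u$ is bounded and square integrable, $\langle\lambda\rangle\to\infty$, and the stationary rate satisfies $\lambda/\langle\lambda\rangle\to1$ in mean, then $\int u\,dM/\sqrt{\langle\lambda\rangle}$ converges in law to a centered Gaussian of variance $\|u\|^2$. The last term above is $O(1)$ in mean, so Fatou's lemma yields

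$$\liminf_{\rho\to\infty}F[w]\ge\|u\|^2/\|w\|^2.\tag{12}$$

Delayed inhibition is a well-known source of oscillation [14]. We combine it with prompt excitation:

$$h=\frac a\epsilon\,1_{(0,\epsilon]}-\frac b\epsilon\,1_{(\tau,\tau+\epsilon]},\qquad0<\epsilon<\tau.\tag{13}$$

As $\epsilon\to0$, the operators $A$ and $B$ converge strongly to $a$ times the identity and $b$ times the shift by $\tau$. Hence, in $L^2$,

$$u\to\frac1{1-a}\sum_{n\ge0}\Big(\frac{-b}{1-a}\Big)^nw(\cdot+n\tau).\tag{14}$$

The terms are orthogonal if $w$ is supported in an interval of length $\tau$, and for any fixed $w$ they become orthogonal as $\tau\to\infty$. The ratio in (12) then tends to $1/D$.

If instead $w$ alternates between $1$ and $0$ on many consecutive intervals of length $\tau$, the function (14) approaches the values $(1-a)/D$ and $-b/D$ away from the ends. The ratio tends to $(F_-+F_+)/2$. If $w$ alternates between $1$ and $-1$, the ratio tends to $F_+$. We have proved the following.

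**Theorem 1.** *Let $a+b<1$. The supremum of $F[w]$ over the processes (1) with masses $a,b$, and over the indicated windows, is*

$$\sup F[w]=\begin{cases}\sqrt{F_-F_+}&\text{for nonnegative unimodal windows,}\\ (F_-+F_+)/2&\text{for nonnegative windows,}\\ F_+&\text{for all windows.}\end{cases}$$

*The first constant is optimal for each fixed nonnegative unimodal window, even among rectified linear processes. In particular, for every $\Delta$ the sharp bound is*

$$F(\Delta)\le\frac1{(1-\int h)(1-\int|h|)}.\tag{15}$$

We now apply this to the bursting transition. For $w=1_{(0,\Delta]}$, we bound $r$ by (9) inside the bin and by (6) before it. With $G=\sum_{n\ge1}|h|^{*n}$, Eq. (6) gives $r\le1/(1-a-b)$ and $\int_{-\infty}^0r\le\int\min(s,\Delta)\,G(s)\,ds$. Therefore

$$F(\Delta)\le\frac1{(1-a)^2}+\frac1{1-a-b}\int\min(s/\Delta,1)\,G(s)\,ds.\tag{16}$$

The last term vanishes as $\Delta\to\infty$. Thus long bins cannot win while $a<1-1/\sqrt2$, although Theorem 1 shows that finite bins can.

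In the notation of Ref. [2], write $h=\alpha f$ with $\int f=1$, and let $L=\int|f|$. Then $D=(1-\alpha)(1-\alpha L)$, which reaches $1/2$ at

$$\alpha_c(L)=\frac1{1+L+\sqrt{1+L^2}}.\tag{17}$$

If $L>1$, then at this point $(1-a)^2=1/2+b^2>1/2$. Choose $\alpha_1>\alpha_c(L)$ so close to it that $(1-a)^2>1/2$ and $a+b<1$ still hold. Theorem 1 supplies $f$ and $\rho$ for which the rectified process bursts at $\alpha_1$.

Keep $f$ and $\rho$ fixed and vary $\alpha$. The right side of (16) increases with $\alpha$, so there is one $\Delta_0$ such that $F(\Delta)<2$ for all $\Delta>\Delta_0$ and all $0\le\alpha\le\alpha_1$. In this range, any bin that beats the flat histogram has size at most $\Delta_0$. The inverse optimal bin size must therefore leave zero by a jump.

**Theorem 2.** *For $a+b<1$, a bursting process (1) with masses $a,b$ exists if and only if*

$$(1-a)^2-b^2<\tfrac12 .$$

*No process with $\int|f|=L$ bursts for $0\le\alpha\le\alpha_c(L)$. For every $L>1$, there are rectified linear processes, with a kernel that changes sign once, whose transition is of first order and lies arbitrarily close to $\alpha_c(L)$.*

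For $L=1$ we recover $1-1/\sqrt2\approx0.2929$, while $\alpha_c(2)\approx0.1910$. An arbitrarily small inhibitory mass is enough to change the order of the transition. With no excitation at all, bursting becomes possible as $b$ passes $1/\sqrt2$.

Thirdly, we show that the bound $F(\infty)\le(1-a)^{-2}$, which follows from (16), fails completely beyond unit mass. Fix $a\ge0$ and $b>0$ with $a+b>1$. The idea is to let a slight kink in $\Phi$ convert the slowly varying amplitude of an oscillation into a drift of the rate.

Let $h$ be the kernel (13) with $\tau=1$, and let $h_0=h/(a+b)$ have masses $a_0,b_0$, so that $a_0+b_0=1$. Let $\sigma$ clip its argument to $[-\rho/4,\rho/4]$, and define

$$X=h_0*(\nu-\rho\,dt),\qquad U=\sigma(X),\qquad\lambda=\rho+\theta U+\eta|U|.\tag{18}$$

Here $\theta=1-\delta$, $0<\delta\le1/2$ and $0<\eta\le\min(1/2,\,a+b-1)$. As a function of $h*\nu$, this rate has slopes between $0$ and $(1+\eta)/(a+b)\le1$. It is thus of the form (1), and $\rho/2\le\lambda\le2\rho$.

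The process can be built by thinning a Poisson process of rate $2\rho$, in which every gap of length two erases the memory. Consequently, there is a unique stationary version, and the covariances of its counts decay exponentially. The process started from an empty past agrees with it after the first such gap. These properties are uniform in $\delta$.

For the process started empty, the derivative in $\delta$ of the log-likelihood on $(0,T]$ is $-\int_0^T(U/\lambda)\,dM$. Its variance is at most $(2/\rho)\int_0^T\langle U^2\rangle dt$, and its covariance with the count is the derivative of the mean count. Apply the Cauchy–Schwarz inequality, integrate over $\delta$, divide by $T$, and let $T\to\infty$. For the stationary processes we obtain a fluctuation–response inequality of Cramér–Rao type [15]:

$$|\langle\lambda\rangle_{\delta_1}-\langle\lambda\rangle_{\delta_2}|\le2\int_{\delta_1}^{\delta_2}\sqrt{F_\delta(\infty)\,\langle U^2\rangle_\delta}\;d\delta.\tag{19}$$

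To evaluate both sides, we compare $U$ with the linearly filtered noise

$$X_0=R*M,\qquad R=\sum_{n\ge1}\theta^{n-1}h_0^{*n},\qquad\ell=\ell_\delta=\|R\| .$$

Put $H(\xi,\psi)=(a_0+b_0e^{-i\psi})\int_0^1e^{-i\xi s}ds$. The Fourier transform of $h_0$ at frequency $\xi/\epsilon$ is $H(\xi,\xi/\epsilon-\pi)$. Plancherel's theorem and averaging over the rapid phase give

$$\lim_{\epsilon\to0}\epsilon\ell^2=\frac1{4\pi^2}\int_{\mathbb R}\int_{-\pi}^{\pi}\frac{|H|^2}{|1-\theta H|^2}\,d\psi\,d\xi,$$

uniformly for $\delta$ bounded away from zero. Outside a neighborhood of the origin, $|1-\theta H|$ is bounded below. Near the origin, $1-\operatorname{Re}H\asymp\xi^2+\psi^2$ and $\operatorname{Im}H=-(\xi/2+b_0\psi)+O(|\xi|^3+|\psi|^3)$. Hence

$$|1-\theta H|\asymp\delta+\xi^2+|\xi/2+b_0\psi|$$

there, and the integral is of order $\delta^{-1/2}$. It follows that for each $\delta_1$ we may fix $\epsilon$ so that

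$$c_1\delta^{-1/4}\le\sqrt\epsilon\,\ell_\delta\le c_2\delta^{-1/4}\qquad(\delta_1\le\delta\le1/2),\tag{20}$$

with $c_1,c_2>0$ depending only on $b_0$.

Set $\delta_2=(2c_2/c_1)^4\delta_1$, so that $\ell_{\delta_2}\le\ell_{\delta_1}/2$. Set $\eta=\gamma\delta_1$, where $\gamma$ is an arbitrarily large fixed number. Below, $\delta\in[\delta_1,\delta_2]$, and $o(\cdot)$ refers to the limit $\rho\to\infty$ followed by $\delta_1\to0$.

For jointly stationary processes, write $(Y,Y')_\rho=\langle Y(0)Y'(0)\rangle/\rho$, with norm $\|\cdot\|_\rho$. Let $T_s$ be the delay by $s$, and define a seminorm by

$$d(Y)^2=\frac1\epsilon\int_1^{1+\epsilon}\|Y+T_sY\|_\rho^2\,ds .$$

Expanding the square, we find

$$(Y,h_0*Y)_\rho\le\|Y\|_\rho^2-\tfrac12b_0\,d(Y)^2.\tag{21}$$

The same inequality holds in $L^2(dt)$. Taking the inner product of $R=h_0+\theta h_0*R$ with $R$, we obtain $d(R)^2\le4\ell\|h_0\|/b_0$, where $\|h_0\|\le\epsilon^{-1/2}$. The martingale isometry and (20) then give

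$$\|X_0\|_\rho\le\sqrt2\,\ell,\qquad d(X_0)^2\le\frac{8\,\delta^{1/4}}{b_0c_1}\,\ell^2=o(\ell^2).\tag{22}$$

Since the rate is at most $2\rho$, the Burkholder–Rosenthal inequality gives $\langle X_0^4\rangle\le C(\rho^2\ell^4+\rho\int R^4)$ with an absolute constant $C$. The clipping error $\zeta=\sigma(X_0)-X_0$ obeys $|\zeta|\le X_0^2/\rho$. Hence $\|\zeta\|_\rho\to0$ as $\rho\to\infty$, uniformly in $\delta\in[\delta_1,\delta_2]$.

Let $W=U-\sigma(X_0)$. We have

$$W^2\le W(X-X_0),\qquad X-X_0=h_0*(\theta W+\theta\zeta+\eta|U|).\tag{23}$$

With $J=h_0*|U|$, Eq. (21) implies

$$\delta\|W\|_\rho^2+\tfrac14b_0\,d(W)^2\le\|W\|_\rho\|\zeta\|_\rho+\eta\,(W,J)_\rho.\tag{24}$$

The last term is small because the absolute value is even. Indeed, stationarity gives

$$2(W,J)_\rho=(W+T_sW,J)_\rho+(T_sW,T_sJ-J)_\rho,$$

and $\|T_sJ-J\|_\rho\le\|T_sU+U\|_\rho$. Averaging over $s$ yields

$$2(W,J)_\rho\le d(W)\|U\|_\rho+\|W\|_\rho\,d(U).$$

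Since $\sigma$ is odd and 1-Lipschitz, $\|U\|_\rho\le\|W\|_\rho+\|X_0\|_\rho$ and $d(U)\le d(W)+d(X_0)$. Substitute these bounds into (24) and complete the square in $d(W)$:

$$\|W\|_\rho^2\le\Big(\frac{\|\zeta\|_\rho}{\delta}+\frac\gamma2\,d(X_0)\Big)\|W\|_\rho+\frac{\gamma^2\delta_1}{4b_0}\big(2\|W\|_\rho+\|X_0\|_\rho\big)^2 .$$

By (22), $\|W\|_\rho=o(\ell)$. Thus $\|U-X_0\|_\rho=o(\ell)$, uniformly in $\delta$.

In particular, for small $\delta_1$ we have $\lambda/\rho\to1$ in mean as $\rho\to\infty$. The central limit theorem applies to $X_0/\sqrt\rho$, whose second moments are bounded, and gives $\langle|U|\rangle=\sqrt\rho\,\ell\,[\sqrt{2/\pi}+o(1)]$. By (23), the difference $|\langle U\rangle-\langle X\rangle|\le\|X\|_\rho^2$ stays bounded as $\rho\to\infty$. Also $\langle X\rangle=(a_0-b_0)(\langle\lambda\rangle-\rho)$. Taking means in (18), we obtain at $\delta=\delta_1$ and $\delta=\delta_2$

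$$\langle\lambda\rangle_\delta-\rho=\gamma\delta_1\sqrt\rho\,\ell_\delta\Big[\frac1{b_0\sqrt{2\pi}}+o(1)\Big].$$

The left side of (19) is therefore at least $c_3\gamma\,\delta_1\sqrt\rho\,\ell_{\delta_1}$. By (20) and (22), the right side is at most $c_4\,\delta_1\sqrt\rho\,\ell_{\delta_1}\sup_\delta\sqrt{F_\delta(\infty)}$. The positive constants $c_3,c_4$ depend only on $b_0$, and $\gamma$ was arbitrary. Together with (16), this proves the following.

**Theorem 3.** *If $a+b<1$, every process (1) satisfies $F(\infty)\le(1-a)^{-2}$. If $a+b>1$ and $b>0$, there are processes (1) with masses $a,b$, bounded rate and finite memory for which $F(\infty)$ is arbitrarily large.*

Finally, we turn to $N$ agents with rates $\lambda_i=\Phi_i(\sum_jh_{ij}*\nu_j)$, where each $\Phi_i$ and $h_{ij}$ is as in (1). Let $a_{ij},b_{ij}$ be the masses of $h_{ij}$. We limit the influence of each event by assuming

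$$\sum_ia_{ij}\le a,\qquad\sum_ib_{ij}\le b\quad\text{for all }j,\qquad a+b<1.\tag{25}$$

The stationary process with finite mean rates again exists and is unique [6]. Equations (3)–(7) hold with one response $m_j$ for each agent $j$ at which an event is added. The operators become $(Ag)_j(t)=\sum_i\int(h_{ij})_+(s)\,g_i(t+s)\,ds$, and likewise for $B$. Condition (25) supplies the coupling bound and the contraction. The result is

$$\operatorname{Var}\sum_j\int w_j\,d\nu_j\le\sum_j\langle\lambda_j\rangle\,(\|p_j\|^2+\|q_j\|^2).$$

For the pooled activity, take every $w_j=1_{(0,\Delta]}$. As in (9), all $q_j$ vanish for $t>0$, so $w_j$ and $(Bq)_j$ are orthogonal. With $P=\max_j\|p_j\|$ and $Q=\max_j\|q_j\|$, we have

$$(1-a)^2P^2\le\Delta+b^2Q^2,\qquad(1-a)^2Q^2\le b^2P^2.$$

Hence $P^2+Q^2\le\Delta/D$. The case $N=1$ shows that the constant is optimal.

For a single agent, suppose first that all mean rates are equal and that the row sums also obey (25). By the Schur test, $A$ and $B$ have norms at most $a$ and $b$ on vector-valued $L^2$. The argument following (8) then gives the bound $(F_-+F_+)/2$. To approach it, take two rectified agents with self-excitation $a$ and mutual inhibition $b$, all kernels being multiples of $1_{(0,1]}$. The derivation of (12) applies, and for long bins the two components of $u$ approach $(1-a)/D$ and $-b/D$ in the interior of the bin.

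Now allow unequal rates, but consider the linear excitatory network of Ref. [2]. Let $\boldsymbol\alpha=(a_{ij})$ and $\boldsymbol C=\sum_{n\ge0}\boldsymbol\alpha^n$. The criterion given there is that

$$F_i=\sum_jC_{ij}^2\,\langle\lambda_j\rangle/\langle\lambda_i\rangle$$

exceed two for some $i$. Condition (25) gives $(\boldsymbol\alpha^n)_{ij}\le a^n$. Since the base rates are positive, $\sum_j(\boldsymbol\alpha^n)_{ij}\langle\lambda_j\rangle\le\langle\lambda_i\rangle$. Expanding $C_{ij}^2$, we get

$$F_i\le\sum_{k,n\ge0}a^{\max(k,n)}=\frac{1+a}{(1-a)^2}.$$

Conversely, take a chain $N\to\cdots\to2\to1$ with a loop at agent 1 and all weights equal to $a$. Let all base rates except that of agent $N$ tend to zero. Then $C_{1j}=a^{j-1}/(1-a)$, and $\langle\lambda_j\rangle/\langle\lambda_1\rangle\to(1-a)a^{1-j}$ for $j\ge2$. Thus $F_1\to(1+a-a^N)/(1-a)^2$, which approaches the bound as $N\to\infty$.

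**Theorem 4.** *Under (25), the following bounds hold and are optimal over networks of arbitrary size.*

*(i) The pooled activity has Fano factor at most $\sqrt{F_-F_+}$ at every bin size.*

*(ii) If the mean rates are equal and the row sums also obey (25), each agent has Fano factor at most $(F_-+F_+)/2$ at every bin size.*

*(iii) In linear excitatory networks, $F_i\le(1+a)/(1-a)^2$. Some such network meets the bursting criterion of Ref. [2] if and only if $a>(5-\sqrt{17})/4\approx0.2192$.*

In summary, the threshold $1-1/\sqrt2$ is one end of the curve $(1-a)^2-b^2=1/2$. For kernels of absolute mass below one, this curve separates the masses for which bursting is impossible from those for which it can occur. Away from that end, the earliest bursts appear at a finite time scale and cannot be found by examining long bins. These are extremal statements: the processes that approach the curve have high rates and sharply timed inhibition, and a particular kernel may burst later. We have not treated the borderline $a+b=1$, nor decided whether the divergence in Theorem 3 occurs with the rectified linear rate function.

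---

[1] A. G. Hawkes, Biometrika **58**, 83 (1971).

[2] T. Onaga and S. Shinomoto, Phys. Rev. E **89**, 042817 (2014); arXiv:1401.5186.

[3] T. Onaga and S. Shinomoto, *Bursting activity spreading through asymmetric interactions*, arXiv:1410.5720.

[4] T. Onaga and S. Shinomoto, Sci. Rep. **6**, 33321 (2016).

[5] S. Koyama and S. Shinomoto, *The statistical physics of discovering exogenous and endogenous factors in a chain of events*, arXiv:2003.00659.

[6] P. Brémaud and L. Massoulié, Ann. Probab. **24**, 1563 (1996).

[7] M. Costa, C. Graham, L. Marsalle, and V. C. Tran, Adv. Appl. Probab. **52**, 879 (2020).

[8] P. Cattiaux, L. Colombani, and M. Costa, *Limit theorems for Hawkes processes including inhibition*, arXiv:2109.07126.

[9] I. Flint, N. Privault, and G. L. Torrisi, *Functional inequalities for marked point processes*, arXiv:1906.06456.

[10] Y. Wang and L. Zhu, *Moderate deviations for nonlinear Hawkes processes*, arXiv:2609.10203.

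[11] H. Shimazaki and S. Shinomoto, Neural Comput. **19**, 1503 (2007).

[12] G. A. Enciso, H. L. Smith, and E. D. Sontag, J. Differential Equations **224**, 205 (2006).

[13] R. Rebolledo, Z. Wahrsch. Verw. Gebiete **51**, 269 (1980).

[14] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[15] A. Dechant and S. Sasa, Proc. Natl. Acad. Sci. USA **117**, 6430 (2020).
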